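# Deep Networks Cannot Be Falsified Below Their VC Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** A model class is *falsified* when a sample certifies, with no assumption on the distribution, that its best member has positive error. For a class that interpolates $N$ points, existing theory places the required sample size between order $\sqrt N$ and the VC dimension. We close this quadratic gap for deep ReLU networks. For width $w$ and depth $L$, every valid certificate needs order $w^2L^2\ln w$ samples, whatever the labels, provided the inputs are mildly separated. This matches the VC dimension up to a constant factor when the depth is polynomial in the width. We also construct a certificate that needs far fewer samples when the class is locally robust on average. It gives the exact order $w^{L/2}$ for univariate networks of depth $L\le4$ under random labels. For decision diagrams, we determine the threshold up to logarithmic factors for every distribution with continuous features and overlapping classes. Every exponent between $1/2$ and $1$ occurs.

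**Keywords:** Model falsification, distribution-free inference, neural networks, local robustness

## 1 Introduction

A generalization bound certifies that a trained model is good. When all trained models perform badly, the opposite certificate is needed: a positive lower confidence bound on the error of the best model in the class. For a small class, the training error provides one. Modern classes can fit even random labels [1], and then their training error says nothing.

Müller, Luo and Barber [2] asked when such a certificate can be valid for all distributions. They proved that a class which interpolates far more than $n^2$ points cannot be falsified from $n$ samples. This leaves a wide regime, in which the class interpolates between $n$ and $n^2$ points. They settled two examples in this regime, and found opposite behaviors.

To our knowledge, the question has remained open for neural networks, although many overparameterized networks lie in this regime. The existing bounds allow that a network which memorizes a million examples could be falsified from a few thousand.

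We make four contributions.

- We prove that *deep ReLU networks cannot be falsified below their VC dimension*, up to a constant factor, when the depth is polynomial in the width. The result holds for each distribution with mildly separated inputs, even if the certificate is designed for that distribution.
- We give an explicit certificate for classes whose members are constant on most cells of a partition. With $K$ cells of equal mass, it needs $O(\sqrt K)$ samples.
- We show that this certificate is optimal for univariate networks of depth at most four under random labels. At depth three, the threshold lies *strictly inside* the open regime.
- For decision diagrams, we give a formula for the threshold that holds distribution by distribution.

*Roadmap:* Section 2 defines the problem and reviews earlier work. Section 3 presents two general bounds, and Section 4 applies them. Section 5 discusses limitations. The appendices contain the proofs.

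## 2 Backgrounds and related work

*Notations:* The letters $c,C$ denote positive absolute constants that may change between occurrences. Subscripts show any dependence on parameters. We write $[K]=\{1,\dots,K\}$ and $\sigma(t)=\max\{t,0\}$.

Let $P$ be a distribution of examples $z=(x,y)\in\mathcal X\times\{-1,1\}$, with input marginal $\mu$. Let $S=(z_1,\dots,z_n)$ be an i.i.d. sample. A classifier $h$ has error $F(P,h)=P(h(x)\ne y)$ and training error $F(S,h)$. For a class $\mathcal H$, let $F(P,\mathcal H)$ and $F(S,\mathcal H)$ be the infima of these errors over $\mathcal H$.

We call $P$ *$\tau$-overlapping* if $\tau\le P(y=1\mid x)\le1-\tau$ almost surely, where $0<\tau\le1/2$.

### 2.1 Distribution-free lower bounds

**Definition 1.** A possibly randomized statistic $B(S)\ge0$ is a *certificate of level $\alpha$* for $\mathcal H$ if
$$Q^n\big(B(S)>F(Q,\mathcal H)\big)\le\alpha\qquad\text{for every distribution }Q.$$
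The *falsification threshold* $n^*(\mathcal H,P)$ is the least $n$ for which some certificate of level $0.1$ satisfies $P^n(B>0)\ge1/2$.

The certificate may be chosen with knowledge of $P$. A lower bound on $n^*$ therefore applies to every procedure.

The *interpolation capacity* $N$ is the largest sample size at which $F(S,\mathcal H)=0$ almost surely under $P$.

**Theorem 1** ([2]). *The statistic $\alpha F(S,\mathcal H)$ is a certificate of level $\alpha$. Every certificate of level $\alpha$ satisfies*
$$P^n(B>0)\le\alpha+\frac{n^2}{2N}.\tag{1}$$

Suppose that $F(P,\mathcal H)\ge\tau>0$. By uniform convergence, the training error is likely to be positive once $n\ge C_\tau\mathrm{VC}(\mathcal H)$. Hence
$$c\sqrt N\le n^*(\mathcal H,P)\le C_\tau\mathrm{VC}(\mathcal H).\tag{2}$$

### 2.2 The quadratic gap and its origin

For the classes studied below, the two sides of (2) are quadratically apart. In regression, [2] showed that functions with a bounded number of values have a threshold of order $\sqrt N$. For linear models with Gaussian data, the order is $N$. Capacity alone thus does not determine the answer.

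The proof of (1) replaces $P$ by the uniform distribution on $N$ random examples, which the class fits perfectly. The replacement becomes visible when an example is drawn twice, after about $\sqrt N$ draws. To go further, a model must be correct on many more points than it can memorize, and those points must still look like a sample from $P$.

### 2.3 Related work

Falsification is close to sample-based property testing [3]. Kearns and Ron [4] and Balcan et al. [5] used pairs of nearby examples to test unions of intervals and related classes with a square-root number of samples. Kong and Valiant [6] obtained similar savings for linear models under distributional assumptions. The statistic in our Theorem 2 is related to the collision statistics used for $\ell_2$ and structured identity testing [7, 8].

Blais, Ferreira Pinto and Harms [9] proved lower bounds of order $\mathrm{VC}/\ln\mathrm{VC}$ for distribution-free testing of many classes. Their testers must succeed against all distributions far from the class. Such bounds do not control $n^*(\mathcal H,P)$ at a given $P$.

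Robustness on the cells of a partition was introduced by Xu and Mannor [10]. Than, Phan and Vu [11] replaced the largest oscillation over the cells by a weighted average, to obtain upper bounds on the error. We use such an average, with different weights, for a lower bound.

The principle that limited independence obstructs testing goes back to [3]. Our constructions use simple tabulation hashing [12], its independence on acyclic sets of keys [13], randomly shifted projections [14], and row displacement [15]. Separation conditions like ours are standard in memorization results [16].

## 3 Local behaviors and falsification

### 3.1 A certificate from local robustness

Fix a partition $\mathcal X_1,\dots,\mathcal X_K$ of $\mathcal X$, and let $i(x)$ be the index of the cell containing $x$. Fix a probability vector $q$, which serves as a guess of the cell masses. Let $\epsilon_i(h)=0$ if $h$ is constant on $\mathcal X_i$, and $\epsilon_i(h)=1$ otherwise. Define
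$$\kappa=\sum_iq_i^2,\qquad \beta=\sup_{h\in\mathcal H}\sum_i\frac{q_i^2}{\kappa}\,\epsilon_i(h),\qquad q_{\max}=\max_iq_i.$$
Let $U$ be the average, over all pairs of examples in $S$, of
$$\psi(z,z')=\mathbf 1[i(x)=i(x'),\,y\ne y']-2\big(\mathbf 1[i(x)=i(x')]-q_{i(x)}-q_{i(x')}+\kappa\big).$$
The first term counts conflicting labels within a cell. The second penalizes a wrong guess of the masses.

**Theorem 2.** *Suppose that $\xi:=34(\alpha n\sqrt\kappa)^{-1/2}\le1$. Then*
$$B=\frac{\sigma\big(U-(\beta+\xi)\kappa\big)}{2q_{\max}}$$
*is a certificate of level $\alpha$. If $\mu(\mathcal X_i)=q_i$ for all $i$, and $\eta_i=P(y=1\mid x\in\mathcal X_i)$, then with probability at least $1-\alpha$,*
$$B\ge\frac1{q_{\max}}\Big(\sum_iq_i^2\eta_i(1-\eta_i)-\Big(\frac\beta2+\xi\Big)\kappa\Big).\tag{3}$$

Validity does not require the guess to be right. For $K$ cells of equal mass, (3) is at least half the Bayes error minus $\beta/2+\xi$. So the certificate can reach a constant value from $O(\sqrt K)$ samples.

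If $P$ is $\tau$-overlapping, then $\eta_i(1-\eta_i)\ge\tau/2$. Taking $\xi<\tau/4$ gives the following.

**Corollary 1.** *Let $P$ be $\tau$-overlapping and $q_i=\mu(\mathcal X_i)$. If $\beta\le\tau/2$, then $n^*(\mathcal H,P)\le C\tau^{-2}\kappa^{-1/2}$.*

### 3.2 A barrier for all certificates

The next theorem gives a converse. If a class can multiply a few lookup tables, then no certificate works until two examples share all their table entries, or the sample size approaches the size of the tables.

**Theorem 3.** *Let $G\subseteq\mathcal X$ be measurable, and let $\phi_1,\dots,\phi_d$ be measurable maps from $G$ to finite sets. Suppose that, for all $\{-1,1\}$-valued tables $T_1,\dots,T_d$, some member of $\mathcal H$ equals $\prod_jT_j(\phi_j(x))$ on $G$. Define*
$$\lambda=\sup_{x\in G}\mu\{x'\in G:\phi_j(x')=\phi_j(x)\text{ for some }j\},$$
$$\kappa=(\mu\otimes\mu)\{(x,x')\in G^2:\phi_j(x')=\phi_j(x)\text{ for all }j\}.$$
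*If $n\lambda\le1/6$, then every certificate of level $\alpha$ satisfies*
$$P^n(B>0)\le\alpha+8n^2\kappa+n\,\mu(\mathcal X\setminus G).\tag{4}$$

Nothing is assumed about the labels. The gain over (1) arises because two tables with $m$ entries each can give $\kappa$ of order $m^{-2}$.

## 4 Thresholds for three model families

Let $\mathcal N(w,L)$ consist of the classifiers $\operatorname{sign}f$, with $\operatorname{sign}0=1$, where $f$ is a ReLU network on $\mathbb R^p$ with at most $L$ hidden layers of at most $w$ neurons. The table summarizes our results. Its middle column omits logarithmic factors.

| Class | Range allowed by (2) | Order of the threshold |
|---|---|---|
| Deep networks, $L\le w^{O(1)}$ | $wL$ to $w^2L^2$ | $w^2L^2\ln w$ |
| Univariate networks, $L=1$ | $w^{1/2}$ to $w$ | $w^{1/2}$ |
| Univariate networks, $L=2,3,4$ | $w$ to $w^2$ | $w,\ w^{3/2},\ w^2$ |
| Decision diagrams with $m$ tests | $m^{1/2}$ to $m$ | $\min\{m,\kappa_m^{-1/2}\}$, up to logarithms |

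### 4.1 Deep networks

**Theorem 4.** *Let $w,L\ge C$ and $V=w^2L^2\ln w$. Suppose that $\|x\|\le1$ almost surely, and that two independent inputs satisfy*
$$\Pr\big(\|x-x'\|\le w^{-L/8}\big)\le V^{-2}.\tag{5}$$
*Then every certificate of level $\alpha$ for $\mathcal N(w,L)$ satisfies*
$$P^n(B>0)\le\alpha+\frac{Cn}{V}.\tag{6}$$

Compared with (1), the numerator $n^2$ has become $n$. The constants do not depend on the input dimension. Some separation condition is necessary, since two equal inputs with different labels falsify any class. The separation in (5) is exponentially small in the depth.

**Corollary 2** (Tightness). *Suppose that $\|x\|\le1$ almost surely, that the Bayes error is at least $\tau>0$, and that $\Pr(\|x-x'\|\le r)\le Ar^s$ for some $A,s>0$ and all $r>0$. If $w\ge C$, $L\ge C_{A,s}$ and $wL\ge p$, then*
$$c\,w^2L^2\ln w\le n^*(\mathcal N(w,L),P)\le C_\tau\mathrm{VC}(\mathcal N(w,L))\le C_\tau w^2L^2\ln(wL).$$

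The separation condition here holds for any bounded density on the unit ball, or on a compact smooth submanifold of positive dimension. When $L$ is polynomial in $w$, all the displayed quantities have the same order. No statistic then improves on the training error by more than a constant factor in sample size.

### 4.2 Shallow networks

Networks of small depth behave differently.

**Theorem 5.** *Let $x$ be uniform on $[0,1]$, and let $y$ be an independent fair sign. For $L\in\{1,2,3,4\}$ and all $w\ge1$,*
$$c\,w^{L/2}\le n^*(\mathcal N(w,L),P)\le C\,w^{L/2}.$$

At depths two, three and four, the capacity $N$ lies between $cw^2$ and $Cw^2\ln(2w)$, by Lemma B.3 and the VC bound of [18]. Up to logarithmic factors, the thresholds are $N^{1/2}$, $N^{3/4}$ and $N$. Adding two layers moves the threshold across the whole regime while hardly changing the capacity.

### 4.3 Decision diagrams

A decision diagram, or branching program [19], is a decision tree in which branches may merge. Let $\mathcal D_m$ be the class of diagrams on $\mathbb R^p$ with at most $m$ internal nodes, each testing whether one coordinate is at most some threshold.

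A *grid* $\Gamma$ is a finite set of such tests, and their outcomes partition $\mathbb R^p$ into cells. Let $\kappa(\Gamma)$ be the probability that two independent inputs share a cell, and let $\kappa_m=\inf_{|\Gamma|\le m}\kappa(\Gamma)$.

**Theorem 6.** *Let $P$ be $\tau$-overlapping, and let each coordinate of $x$ have a continuous distribution function. For $m\ge C_p$,*
$$\frac{c_{p,\tau}}{(\ln m)^p}\le\frac{n^*(\mathcal D_m,P)}{\min\{m,\kappa_m^{-1/2}\}}\le C_{p,\tau}(\ln m)^{p+1}.$$

For every such distribution, the better of two certificates is therefore nearly optimal: the training error and the statistic of Theorem 2.

**Corollary 3.** *For each $\gamma\in[1/2,1]$, there is a distribution on $[0,1]^2\times\{-1,1\}$ under which $\mathcal D_m$ has capacity $m^{1+o(1)}$ and threshold $m^{\gamma+o(1)}$.*

## 5 Conclusion

We have located the falsification threshold for three model families. For deep networks it is the VC dimension. For shallow univariate networks and decision diagrams it can be polynomially smaller, and local robustness accounts for the saving.

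Our results concern binary labels, and they do not give a formula for every class. A logarithmic gap remains in Theorem 6, and in Corollary 2 when the depth is superpolynomial in the width. The certificate of Theorem 2 is always valid, but its power depends on a good guess of the cell masses. Real-valued labels and shallow multivariate networks are natural next cases.

## Appendix A. Proofs of the general bounds

**Proof of Theorem 2.** Fix any distribution $Q$. Let $a_i$ and $b_i$ be the $Q$-masses of the two labels in cell $i$, and put $e_i=a_i+b_i-q_i$. Then
$$\mathbb EU=2\sum_ia_ib_i-2\|e\|^2.$$

*The mean.* Let $h\in\mathcal H$. If $h$ is constant on cell $i$, its errors there have mass at least $u=\min\{a_i,b_i\}$, and
$$2a_ib_i=2u(q_i+e_i-u)\le2q_iu+e_i^2/2.$$
On any other cell, $2a_ib_i\le(q_i+e_i)^2/2\le q_i^2+e_i^2$. Summing over the cells and taking the infimum over $h$ gives
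$$\mathbb EU+\|e\|^2-\beta\kappa\le2q_{\max}F(Q,\mathcal H).\tag{7}$$

*The variance.* Put $t^2=2(\kappa+\|e\|^2)$. Both $q$ and $a+b$ have Euclidean norm at most $t$. We have
$$|\psi+2\kappa|\le\bar\psi:=2\big(\mathbf 1[i(x)=i(x')]+q_{i(x)}+q_{i(x')}\big),$$
where $\bar\psi\le6$, $\mathbb E[\bar\psi\mid z]\le6t$ and $\mathbb E\bar\psi\le6t^2$. Thus $\operatorname{Var}\psi\le36t^2$ and $\operatorname{Var}\mathbb E[\psi\mid z]\le36t^3$.

The condition $\xi\le1$ implies $nt\ge n\sqrt\kappa\ge2$. The variance formula for U-statistics gives
$$\operatorname{Var}U\le\frac{144t^3}n+\frac{144t^2}{n^2}\le\frac{288t^4}{n\sqrt\kappa}\le\alpha\xi^2(\kappa+\|e\|^2)^2.$$

By Chebyshev's inequality, $|U-\mathbb EU|\le\xi(\kappa+\|e\|^2)$ with probability at least $1-\alpha$. On this event, $U-\xi\kappa\le\mathbb EU+\|e\|^2$, so (7) gives $B\le F(Q,\mathcal H)$. When $Q=P$ and $e=0$, the same event gives (3). ∎

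**Proof of Theorem 3.** *Step 1: conditioning on correct predictions.* Draw all table entries as independent fair signs. Put
$$f_T(x)=\prod_jT_j(\phi_j(x)),\qquad W_T(z)=\mathbf 1[x\in G]\,(1+yf_T(x)).$$
If $\mathbb E_PW_T>0$, let $Q_T$ have density $W_T/\mathbb E_PW_T$ with respect to $P$. Then $F(Q_T,\mathcal H)=0$. Validity under $Q_T$ says that, for $S\sim P^n$,
$$\mathbb E\Big[\mathbf 1[B>0]\prod_iW_T(z_i)\Big]\le\alpha\,\mathbb E\prod_iW_T(z_i).$$
This also holds when $\mathbb E_PW_T=0$. Put $M(S)=\mathbb E_T\prod_iW_T(z_i)\ge0$. Averaging over $T$ yields
$$P^n(B>0)\le\alpha\,\mathbb EM+P^n(M\ne1).\tag{8}$$

*Step 2: even sets.* Call the pairs $(j,\phi_j(x_i))$ the *symbols* of index $i$. Call $I\subseteq[n]$ *even* if all its inputs lie in $G$ and each symbol occurs an even number of times in $I$. If all inputs lie in $G$, expanding the product gives
$$M=\sum_{I\text{ even}}\ \prod_{i\in I}y_i.$$
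Otherwise $M=0$.

Let $\Xi$ be the expected number of even sets, including the empty set. Then
$$\mathbb EM\le\Xi,\qquad P^n(M\ne1)\le\Xi-1+n\mu(\mathcal X\setminus G).\tag{9}$$

A *circuit* is a minimal nonempty even set. Let $s$ be the expected number of circuits. Every even set is a disjoint union of circuits, and disjoint index sets involve independent inputs. Hence $\Xi\le\sum_{t\ge0}s^t/t!=e^s$.

*Step 3: the shape of a circuit.* Let $I$ be a circuit, so that $|I|\ge2$, and remove any $i_0\in I$. The symbols occurring an odd number of times in the remainder are exactly those of $i_0$. In particular, the remainder determines the symbols of $i_0$.

Join two remaining indices when they share a symbol. We claim that this graph is connected. Different components share no symbols, so each component has at most one symbol of odd count for each $j$, namely that of $i_0$. For each $j$, the number of symbols of odd count has the parity of the component's size. A component of even size would therefore be an even set, contradicting minimality. A component of odd size contains every symbol of $i_0$, so there is only one.

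*Step 4: counting circuits.* For $x\in G$, let $q(x)$ be the mass of the points of $G$ with the same symbols as $x$. Then $\int_Gq\,d\mu=\kappa$.

In a circuit of size $k$, remove an index $i_0$ that minimizes $q(x_{i_0})$, and choose a spanning tree of the remainder. There are $k\binom nk(k-1)^{k-3}$ choices of the index set, the removed index and the tree.

Fix one choice, and root the tree at its smallest index $r$. Given the other inputs, $x_{i_0}$ must fall in a determined set of mass at most $q(x_r)$. Integrating the $k-2$ non-root vertices, starting from the leaves, gives a factor of at most $\lambda$ for each. Integrating the root gives $\kappa$. Since $j^j/j!\le e^{j-1}$,
$$s\le\sum_{k\ge2}\frac{n^k(k-1)^{k-3}}{(k-1)!}\,\kappa\lambda^{k-2}\le n^2\kappa\sum_{k\ge2}(en\lambda)^{k-2}\le2n^2\kappa.$$

We may assume $8n^2\kappa\le1$, since (4) is trivial otherwise. Then $\Xi-1\le4n^2\kappa$, and (8) and (9) give (4). ∎

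## Appendix B. Proofs for neural networks

### B.1 Deep networks

We use the univariate case of the main theorem of Shen, Yang and Zhang.

**Lemma B.1** ([17]). *There is an absolute constant $C_0$ with the following property. For all integers $a,b\ge1$, every $\Lambda$-Lipschitz function on $[0,1]$ is uniformly within $C_0\Lambda/(a^2b^2\ln(a+2))$ of a ReLU network of width at most $C_0a$ and depth at most $C_0b$.*

Write $\{t\}$ for the fractional part of $t$.

**Lemma B.2.** *Let $k\ge2$ and $D\ge1$ be integers, and let $0<\theta<1$. Some network of width $2k$ and depth $D$ computes $\lfloor t\rfloor$ for all $t\in[0,k^D)$ with $\{t\}\le1-\theta$.*

*Proof.* The function $H(u)=\sigma(u/\theta+1)-\sigma(u/\theta)$ equals $\mathbf 1[u\ge0]$ outside $(-\theta,0)$. Set $r_D=t$ and
$$r_{j-1}=r_j-k^{j-1}\sum_{i=1}^{k-1}H(r_j-ik^{j-1}).$$
By induction, every argument of $H$ has fractional part $\{t\}$, and $r_j=t\bmod k^j$. One layer performs one step with $2(k-1)$ neurons, and uses two more to carry $t$ and $r_j$. The output is $t-r_0$. ∎

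**Proof of Theorem 4.** Put $r=w^{-L/8}$ and $m=\lfloor c_1V\rfloor$, where $c_1\le1$ is a small absolute constant. For large $w$ and $L$, we have $m\ge\max\{2,c_1V/2\}$.

*Step 1: two random indices.* For $j=1,2$, independently draw $\omega_j\sim N(0,I_p)$ and $b_j$ uniform on $[0,m)$. Define
$$t_j(x)=\frac{m^2}r\big(\langle\omega_j,x\rangle+\sqrt m\big)+b_j,\qquad\phi_j(x)=\lfloor t_j(x)\rfloor\bmod m.$$
For fixed $x$, the variable $t_j(x)\bmod m$ is uniform and independent of $\omega_j$.

Suppose that $\|x-x'\|>r$. Then $t_j(x')-t_j(x)$ has a Gaussian density bounded by $m^{-2}$. Each superlevel set of this density is an interval, and an interval of length $\ell$ contains at most $\ell/m+1$ points of a translate of $m\mathbb Z$. Integrating over the levels shows that the density modulo $m$ is at most $m^{-1}+m^{-2}$. Therefore
$$\Pr\big(\phi_j(x)=\phi_j(x')\big)\le m^{-1}+m^{-2}.\tag{10}$$
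By (5), the pairs at distance at most $r$ have probability at most $m^{-2}$.

*Step 2: the set $G$.* Put $M_{j,a}=\mu(\phi_j=a)$. Let $G$ consist of the points $x$ of the unit ball such that, for both $j$,
$$M_{j,\phi_j(x)}\le2/m,\qquad\{t_j(x)\}\le1-1/m,\qquad|\langle\omega_j,x\rangle|\le\sqrt m.$$
By Step 1,
$$\mathbb E\sum_a(M_{j,a}-1/m)^2=\mathbb E\sum_aM_{j,a}^2-1/m\le2/m^2.$$
Also $M\le2m(M-1/m)^2$ whenever $M>2/m$. So, for each $j$, the first condition removes expected mass at most $4/m$. The second removes expected mass $1/m$. The third removes at most $1/m$, by Chebyshev's inequality.

Using (10) and the independence of the two indices, the quantities in Theorem 3 satisfy
$$\lambda\le\frac4m,\qquad\mathbb E\kappa\le\frac1{m^2}+\Big(\frac1m+\frac1{m^2}\Big)^2\le\frac4{m^2},\qquad\mathbb E\mu(\mathcal X\setminus G)\le\frac{12}m.\tag{11}$$

*Step 3: the network.* Fix the $\omega_j$, the $b_j$ and two tables $T_1,T_2$. On $G$ we have $0\le t_j<3m^3/r$, and both $t_j$ and $t_j/m$ have fractional part at most $1-m^{-2}$.

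Take $k=\lfloor w/8\rfloor$ and $D=\lfloor L/2\rfloor$. For large $w$ and $L$, we have $k^D\ge w^{L/5}\ge3m^3/r$. Four parallel copies of the network in Lemma B.2 then compute
$$\phi_j=\lfloor t_j\rfloor-m\lfloor t_j/m\rfloor,\qquad j=1,2,$$
on $G$, within width $w$ and depth $L/2$.

The map $a/m\mapsto T_j(a)$ extends to a $2m$-Lipschitz function on $[0,1]$. If $c_1$ is small enough, Lemma B.1 approximates it within $1/4$ using width $w/2$ and depth $L/4$. Feeding $\phi_j/m$ into this network gives $u_j$ with $|u_j-T_j(\phi_j)|\le1/4$.

One more layer computes $|u_1+u_2|-1$, whose sign is $T_1(\phi_1)T_2(\phi_2)$. The resulting classifier belongs to $\mathcal N(w,L)$.

*Step 4: averaging.* If $n\le m/24$, Theorem 3 applies to every realization of the $\omega_j$ and $b_j$. Taking expectations in (4) and using (11),
$$P^n(B>0)\le\alpha+\frac{32n^2}{m^2}+\frac{12n}m\le\alpha+\frac{24n}m.$$
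The last bound is trivial for $n>m/24$. This proves (6). ∎

**Proof of Corollary 2.** For $L\ge C_{A,s}$ we have $Aw^{-sL/8}\le V^{-2}$, so Theorem 4 gives the first inequality. The second is (2).

A ReLU architecture with $W$ parameters and depth $L$ has VC dimension at most $CWL\ln W$ [18]. Here $W\le C(pw+w^2L)\le Cw^2L$, which gives the third inequality. ∎

### B.2 Shallow networks

**Lemma B.3.** *Let $\ell\in\{1,2\}$. Let $u$ be a piecewise affine function on a bounded interval, with at most $k^\ell$ pieces and with jumps allowed. For every $\delta>0$, some network of width $4k$ and depth $\ell$ equals $u$ at all points farther than $\delta$ from the break points.*

*Proof.* For $\ell=1$, join adjacent pieces by short ramps. The result is an affine function plus at most $2(k-1)$ hinges. It is therefore a signed sum of at most $2k$ neurons.

For $\ell=2$, group the pieces into at most $k$ consecutive blocks of at most $k$ pieces. On block $b$, the first case gives a representation $\sum_{i=1}^{2k}(\sigma(u_{b,i})-\sigma(v_{b,i}))$, where $u_{b,i}$ and $v_{b,i}$ are affine and may be zero.

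For each $i$, join the functions $u_{b,i}$ across blocks by short ramps, and do the same for $v_{b,i}$. Use the same ramp locations throughout. The resulting $4k$ functions are affine combinations of the same $2k$ first-layer neurons. They form the inputs of the second layer. ∎

**Proof of Theorem 5.** *Upper bound.* Each layer multiplies the number of affine pieces by at most $w+1$. So the set $\{f\ge0\}$ has at most $2(w+1)^L$ boundary points.

Divide $[0,1]$ into $K=16(w+1)^L$ equal intervals. Each boundary point touches at most two of them, so $\beta\le1/4$. Corollary 1 with $\tau=1/2$ gives $n^*\le C\sqrt K$.

*Lower bound.* We may assume that $k=\lfloor w/4\rfloor\ge3$. For $L=1,2,3,4$ respectively, put
$$(A_1,A_2)=(k,1),\quad(k^2,1),\quad(k^2,\lfloor k/3\rfloor),\quad(k^2,\lfloor k^2/3\rfloor).$$
Then $A_2\le A_1$ and $\sqrt{A_1A_2}\ge cw^{L/2}$.

Draw independent fair signs $g(0),\dots,g(A_2-1)$, and extend $g$ to $\mathbb Z$ by $g(j+A_2)=-g(j)$. Draw independent shifts $s_0,\dots,s_{A_1-1}$, uniform on $\{0,\dots,2A_2-1\}$. For $x\in[0,1)$, put
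$$i(x)=\lfloor A_1x\rfloor,\qquad j(x)=\lfloor A_2\{A_1x\}\rfloor,\qquad f(x)=g\big(j(x)+s_{i(x)}\big).$$

For $L\le2$, the function $f$ is piecewise constant with $A_1$ pieces. For $L\ge3$, it is the map $x\mapsto A_2\{A_1x\}+s_{i(x)}$ followed by $t\mapsto g(\lfloor t\rfloor)$. The first map has $A_1$ pieces, all with nonzero slope. The second has at most $3A_2$ pieces on the relevant range.

In every case, Lemma B.3 gives members of $\mathcal N(w,L)$ that equal $f$ outside sets of arbitrarily small measure. The law of $(x,f(x))$ thus has class error zero.

Fix $g$, and let $R_g$ be the law of $n$ such examples, averaged over the shifts. Every certificate of level $0.1$ has $R_g(B>0)\le0.1$.

Given the inputs, the labels in different intervals $\{i(x)=i\}$ are independent under $R_g$. For a nonempty set $I$ of examples lying in one interval, put
$$\gamma_I=\mathbb E_s\prod_{l\in I}g(j(x_l)+s),$$
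where $s$ is a uniform shift. By Parseval's identity, the $\chi^2$-divergence of the labels in that interval from fair signs is $\sum_I\gamma_I^2$. Since KL divergence is additive and at most $\chi^2$,
$$\mathrm{KL}(R_g\,\|\,P^n)\le\mathbb E\sum_{I\text{ within one interval}}\gamma_I^2.$$

Singletons contribute zero, because $g(j+A_2)=-g(j)$. Let $|I|=t\ge2$. Its inputs share an interval with probability $A_1^{1-t}$. Given this, two of the values $j(x_l)$ coincide with probability at most $\binom t2/A_2$, and then we use $\gamma_I^2\le1$.

Otherwise these values form a set $J$ of size $t$. Write $\gamma_I^2$ using two independent shifts $s,s'$. The expectation over $g$ of the resulting product vanishes unless $J+s=J+s'$ modulo $A_2$. This event has probability at most $t/A_2$.

Hence, for $n\le A_1$,
$$\mathbb E_g\mathrm{KL}(R_g\,\|\,P^n)\le\sum_{t\ge2}\binom ntA_1^{1-t}\frac{t^2}{A_2}\le\frac{5n^2}{A_1A_2}.$$
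Choose $g$ whose divergence is at most this average. If $n\le\sqrt{A_1A_2}/10$, Pinsker's inequality gives $P^n(B>0)\le0.3$. So $n^*>\sqrt{A_1A_2}/10$. ∎

## Appendix C. Proofs for decision diagrams

The tests of a grid on one coordinate divide $\mathbb R^p$ into *slabs*. Call a grid $\Gamma$ *$M$-balanced* if, in each slab, the squared masses of the cells sum to at most $2\kappa(\Gamma)/M$.

**Lemma C.1.** *Let the coordinates have continuous distribution functions, and let $M,R\ge1$ be integers.*

1. *Some grid with at most $pMR$ tests is $M$-balanced or has $\kappa(\Gamma)\le2^{-R}$.*
2. *If $\Gamma$ is $M$-balanced, then $\kappa_k\ge\kappa(\Gamma)(1+2k/M)^{-p}$ for every $k$.*

*Proof.* (1) Start with the empty grid $\Gamma_0$. Given $\Gamma_t$, let $\nu_t$ be the measure whose $\mu$-density at $x$ is the mass of the cell containing $x$. It has total mass $\kappa(\Gamma_t)$ and continuous marginals. Form $\Gamma_{t+1}$ by adding, on each coordinate, $M-1$ tests that divide $\nu_t$ into equal parts.

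Refinement only decreases cell masses. So in each new slab, the squared cell masses sum to at most its $\nu_t$-mass, which is at most $\kappa(\Gamma_t)/M$. Thus $\Gamma_{t+1}$ is balanced unless $\kappa(\Gamma_{t+1})<\kappa(\Gamma_t)/2$. Repeating at most $R$ times proves the claim.

(2) Let $|\Gamma'|\le k$. Assign each test of $\Gamma'$ to the slab of $\Gamma$ that contains its threshold. For a cell $E$ of $\Gamma$, let $a(E)$ be the number of tests assigned to slabs containing $E$. Balance gives $\sum_E\mu(E)^2a(E)\le2k\kappa(\Gamma)/M$.

The grid $\Gamma'$ splits $E$ into at most $(1+a(E))^p$ parts. By the Cauchy–Schwarz and Jensen inequalities,
$$\kappa(\Gamma')\ge\kappa(\Gamma\cup\Gamma')\ge\sum_E\frac{\mu(E)^2}{(1+a(E))^p}\ge\frac{\kappa(\Gamma)}{(1+2k/M)^p}.$$
Taking the infimum over $\Gamma'$ completes the proof. ∎

**Proof of Theorem 6.** Let $\theta(k)=\min\{m,\kappa_k^{-1/2}\}$, which is nondecreasing in $k$. Put
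$$R=\lceil2\log_2m\rceil,\qquad m_-=\lfloor m/(4p)\rfloor,\qquad m_+=pR\lceil4m/\tau\rceil.$$
Since $m_-\le m\le m_+$, it suffices to prove
$$c_p\,\theta(m_-)\le n^*\le C_{p,\tau}(\ln m)\,\theta(m_+),\qquad\theta(m_+)\le C_{p,\tau}(\ln m)^p\,\theta(m_-).$$

*Lower bound.* Take a grid with at most $m_-$ tests and $\kappa(\Gamma)\le2\kappa_{m_-}$. Add tests that divide each coordinate into $m_-$ parts of equal mass. The new grid has at most $2pm_-\le m/2$ tests.

Let $\phi_j(x)$ be the slab containing $x$ in coordinate $j$. Up to a global sign, $\prod_jT_j(\phi_j(x))$ is the parity of those tests at which a table changes value. A diagram computes this parity with two nodes per test, so the product lies in $\mathcal D_m$.

Theorem 3 now applies with $G=\mathbb R^p$, $\lambda\le p/m_-$ and $\kappa\le2\kappa_{m_-}$. It gives $n^*\ge c_p\theta(m_-)$.

*Upper bound.* On $k$ points, the class $\mathcal D_m$ produces at most $2\,(p(k+1)(m+2)^2)^m$ labelings. Its VC dimension is therefore at most $C_pm\ln m$, and (2) gives $n^*\le C_{p,\tau}m\ln m$. This suffices when $\theta(m_+)=m$.

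Otherwise $\kappa_{m_+}>m^{-2}\ge2^{-R}$. Lemma C.1(1), with $M=\lceil4m/\tau\rceil$, then gives an $M$-balanced grid $\Gamma$ with at most $m_+$ tests. A diagram is constant on every cell outside the at most $m$ slabs that contain its thresholds. Hence $\beta\le2m/M\le\tau/2$. By Corollary 1,
$$n^*\le C_\tau\kappa(\Gamma)^{-1/2}\le C_\tau\theta(m_+).$$

*Comparison.* If $\theta(m_-)=m$, there is nothing to prove. Otherwise apply Lemma C.1(1) with $M=\lfloor m_-/(pR)\rfloor$, which is at least one for $m\ge C_p$. It gives an $M$-balanced grid with at most $m_-$ tests. Part (2) yields
$$\kappa_{m_+}\ge\kappa_{m_-}(1+2m_+/M)^{-p}\ge c_{p,\tau}(\ln m)^{-2p}\kappa_{m_-}.$$
This proves the remaining inequality. ∎

**Proof of Corollary 3.** Choose $J\subseteq\mathbb N$ with $|J\cap[k]|=\lfloor(2\gamma-1)k\rfloor$ for every $k$. Let $x_1$ be uniform on $[0,1]$. Let the $k$-th binary digit of $x_2$ be a fresh fair bit if $k\in J$, and the $k$-th digit of $x_1$ otherwise. Both coordinates are uniform. Let $y$ be an independent fair sign.

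Tests on $x_1$ fit any $m+1$ examples almost surely. With fair labels, the capacity is at most the VC dimension. It is therefore $m^{1+o(1)}$.

The dyadic grid of level $k$ has $2^{k+\lfloor(2\gamma-1)k\rfloor}$ cells of positive mass. These cells have equal mass, and the grid is $2^k$-balanced. Choose $k$ with $2^{k+1}\le m<2^{k+2}$. This grid has at most $m$ tests, so together with Lemma C.1(2) it gives $c\,m^{-2\gamma}\le\kappa_m\le Cm^{-2\gamma}$. Theorem 6 completes the proof. ∎
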